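# Rigid Curators: The Regret Cost of Exploration Floors and Clipping in Two-Stage Problem Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned curators for RL post-training, such as Actor-Curator (Gu et al., 2026), score each problem, draw $k$ candidates from a bank of $K$, and sample from a softmax over the candidates. They are stabilized by a probability floor $\alpha$ and by clipping. We determine what these two devices cost, whatever the learning rule. We model them as a bound $\Lambda\approx\log(1/\alpha)$ on the range of the scores and a hard bound $\varepsilon\le1$ on their change per round.

Consider $T$ rounds, a variation budget $V\ge1$, and uniform candidates from a sufficiently large bank, with $\Lambda$ and $(\varepsilon T/V)^{1/3}$ at least $4\log k$. Even when the curator is told the current utilities, the minimax dynamic regret is
$$\Theta\big(T/\Lambda^2+T^{1/3}(V/\varepsilon)^{2/3}\big).$$
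For fixed $k$ and stationary utilities, the first term has the sharp constant $\frac{\pi^2}{3}(1-\frac1k)$ as $K$ and then $\Lambda$ grow. Bandit feedback with one draw per round adds the classical term $(KV)^{1/3}T^{2/3}$ for $T\ge KV$, up to a factor $(\log k)^{1/3}$. In particular, the $O(T^{2/3}V^{1/3})$ guarantee stated for Actor-Curator fails at a fixed floor, and no change of update rule restores it.

## 1 Introduction

Adaptive problem selection can make reinforcement learning (RL) post-training much more efficient. Scoring a whole problem bank at every step is too expensive, so Actor-Curator (Gu et al., 2026) selects in two stages: it draws a random candidate set, then renormalizes its learned weights on that set. Its tabular form keeps probabilities above a **floor**, and its neural form **clips** successive probability ratios. Theorem 2 of that paper states a dynamic regret of $O(T^{2/3}V^{1/3})$ against the best available problem, after an allowance of at most $k\alpha$ per round for the floor.

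In ordinary bandits both devices are cheap, because a learner only has to separate one best arm from the rest. With random candidates, the curator must represent a whole **ranking**, and a softmax needs widely spread scores to do so. A floor forbids that spread. Clipping allows it, but makes it slow to undo when the utilities change.

We quantify both effects with lower bounds that hold for every learning rule, and we construct curators that match them.

| Candidate set | Cost of the floor | Cost of clipping |
|---|---|---|
| Whole bank | $O(TKe^{-\Lambda})$ | $O\big((V/\varepsilon)\log(KT)\big)$ |
| Uniform $k$-subset of a large bank | $\Theta(T/\Lambda^2)$ | $\Theta\big(T^{1/3}(V/\varepsilon)^{2/3}\big)$ |
| Worst distribution on $k$-subsets | $\Theta(T\log k/\Lambda)$ | $\Theta\big(\sqrt{TV\log k/\varepsilon}\big)$ |

**Table 1.** Minimax regret when the current utilities are known. Theorems 2 and 3 give the parameter ranges.

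The contributions are as follows.

- **The cost of a floor.** On a large bank with uniform candidates, a floor $\alpha\le k^{-5}$ on the selection probabilities costs order $1/\log^2(1/\alpha)$ per round. We also find the limiting constant. The cost can be far larger than $k\alpha$, which gives a counterexample to Theorem 2 of Gu et al.
- **The cost of clipping.** In the regimes of Table 1, two-stage sampling turns a logarithmic dependence on $T$ into a polynomial one, and we determine the exponents.
- **A matching curator.** For uniform candidates, one algorithm attains both costs under bandit feedback, together with a near-optimal statistical term.

## 2 Problem formulation

Logarithms are natural. The symbols $c$, $C$ and $\asymp$ involve only universal positive constants.

### 2.1 Two-stage selection

The bank is $[K]$. A *proposal* is a distribution on its $k$-subsets, where $2\le k\le K$. In round $t$, the curator first chooses scores $\theta_t\in\mathbb R^K$. A fresh candidate set $S_t$ is then drawn from the proposal, and a problem $X_t$ is drawn from $p_{\theta_t}(\cdot\mid S_t)$, where
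$$p_\theta(i\mid S)=\frac{e^{\theta_i}}{\sum_{j\in S}e^{\theta_j}},\qquad i\in S.$$
For utilities $u\in[0,1]^K$, the one-round regret is
$$r(\theta,u)=\mathbb E\Big[\max_{i\in S}u_i-u_X\Big].$$
It is 2-Lipschitz in $u$ for the sup norm. Averaging over several independent draws from $p_\theta(\cdot\mid S)$, as in Algorithm 2 of Gu et al., leaves it unchanged.

### 2.2 Floors and clipping

Write $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$. For $\Lambda\in(0,\infty]$ and $\varepsilon\in(0,1]$, a **$(\Lambda,\varepsilon)$-curator** is any possibly randomized rule that always satisfies
$$\operatorname{osc}\theta_t\le\Lambda,\qquad \operatorname{osc}(\theta_{t+1}-\theta_t)\le\varepsilon .$$

These constraints correspond to the two devices whenever any two problems can appear in the same candidate set, as they can in all our lower bounds.

- **Floor.** A floor $\alpha$ on the conditional probabilities, or on the softmax over the whole bank, forces $\operatorname{osc}\theta\le\log(1/\alpha)$. Conversely, range $\Lambda$ gives the conditional floor $e^{-\Lambda}/k$.
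- **Clipping.** Keeping all successive conditional probability ratios in $[\rho_{\min},\rho_{\max}]$ forces steps of oscillation at most $\log(\rho_{\max}/\rho_{\min})$. Conversely, steps of oscillation $\varepsilon$ keep the ratios in $[e^{-\varepsilon},e^{\varepsilon}]$.

### 2.3 Feedback and regret

An oblivious adversary chooses $u_1,\dots,u_T\in[0,1]^K$ with $\sum_{t\ge2}\|u_t-u_{t-1}\|_\infty\le V$. We assume $V\ge1$ throughout. The curator knows $T$, $V$ and the proposal, and its regret is $\mathbb E\sum_t r(\theta_t,u_t)$. We consider two kinds of feedback.

- **Informed.** The curator sees $u_1,\dots,u_t$ before choosing $\theta_t$.
- **Bandit.** After round $t$, it sees $S_t$, $X_t$ and a fresh observation $Y_t\in[0,1]$ with mean $u_{t,X_t}$.

Let $\mathcal R^{\rm inf}\le\mathcal R^{\rm ban}$ be the corresponding minimax regrets over $(\Lambda,\varepsilon)$-curators. The cost of a limited range alone is
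$$\delta(\lambda)=\max_{u\in[0,1]^K}\ \min_{\operatorname{osc}\theta\le\lambda}r(\theta,u).$$

## 3 Method

Our curator plans with unrestricted selection rules, compresses each plan into bounded scores, and moves between successive scores along a path of small regret.

### 3.1 Compressing a selection rule

Let $\mathcal P$ be the polytope of laws of $X$ over all randomized rules that choose $X\in S$. Let $y(\theta)\in\mathcal P$ be the law under the softmax rule. Then
$$r(\theta,u)=\max_{v\in\mathcal P}\langle u,v\rangle-\langle u,y(\theta)\rangle .$$
For $x\in\mathcal P$, choose
$$\mathsf C_\lambda(x)\in\arg\min_{\theta\in[0,\lambda]^K}\Big\{\mathbb E\log\sum_{i\in S}e^{\theta_i}-\langle x,\theta\rangle\Big\}.$$

**Lemma 1 (Compression).** *Let $x\in\mathcal P$ and $y=y(\mathsf C_\lambda(x))$, and let $\mathrm{TV}$ denote total variation distance.*

1. *For every proposal, $\mathrm{TV}(x,y)\le(\log k)/\lambda$.*
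2. *For the uniform proposal and $\lambda\ge4\log k$, we have $\mathrm{TV}(x,y)\le C/\lambda^2$ and $y_i\ge\min\{x_i,1/K\}$ for all $i$.*

Taking $x$ optimal for $u$ shows that the two bounds on $\mathrm{TV}$ also bound $\delta(\lambda)$.

### 3.2 Proximal transitions

Linear interpolation between two good score vectors can favor a problem that neither of them favors. A coordinatewise maximum avoids this.

**Lemma 2 (Transition).** *Let $\theta,\theta'\in[0,\lambda]^K$, and put $\theta^\tau_i=\max\{\theta_i,\theta'_i+\tau\}$ for $-\lambda\le\tau\le\lambda$. This path runs from $\theta$ to $\theta'+\lambda\mathbf 1$. For every proposal and every $u$,*
$$\operatorname{osc}\theta^\tau\le\lambda,\qquad \operatorname{osc}(\theta^\tau-\theta^\sigma)\le|\tau-\sigma|,\qquad r(\theta^\tau,u)\le r(\theta,u)+r(\theta',u).$$

Adding a constant to all scores changes nothing, so a curator can move from $\theta$ to $\theta'$ in any $n\ge2\lambda/\varepsilon$ equal steps. Both lemmas are proved in App. A.

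### 3.3 The training loop

**Algorithm 1.** The parameters are $\lambda\le\Lambda$, an integer $n\ge2\lambda/\varepsilon$, and $\mu=\sqrt{\log k/(nK)}$. Set $\hat u^0=0$. For blocks $b=1,2,\dots$ of $2n$ rounds:

1. **Plan.** Let $x^b$ maximize $\langle\hat u^{b-1},x\rangle+\mu\sum_i\log x_i$ over $\mathcal P$.
2. **Compress.** Set $\theta^b=\mathsf C_\lambda(x^b)$ and $y^b=y(\theta^b)$.
3. **Move.** Spend $n$ rounds on the path from $\theta^{b-1}$ to $\theta^b$, where $\theta^0=\theta^1$.
4. **Estimate.** Hold $\theta^b$ for $n$ rounds. From these rounds, set $\hat u^b_i=\min\{1,\ \sum_tY_t\mathbf 1\{X_t=i\}/(ny^b_i)\}$.

**Proposition 1 (Regret guarantee).** *Let $0<\lambda\le\Lambda$ be finite.*

1. *For every proposal, $\mathcal R^{\rm inf}\le2T\delta(\lambda)+8V\lceil2\lambda/\varepsilon\rceil$.*
2. *For the uniform proposal and $\lambda\ge4\log k$, Algorithm 1 has bandit regret at most $C\big(T/\lambda^2+nV+T\sqrt{K\log k/n}\big)$.*

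App. B gives the proof.

## 4 Theoretical results

### 4.1 Main results

**Theorem 1 (Cost of a floor).** *Let the proposal be uniform.*

1. *If $\lambda\ge4\log k$ and $K\ge512k\lambda$, then $\delta(\lambda)\asymp\lambda^{-2}$.*
2. *For fixed $k$, both $\liminf_{K\to\infty}\lambda^2\delta(\lambda)$ and $\limsup_{K\to\infty}\lambda^2\delta(\lambda)$ converge, as $\lambda\to\infty$, to*
$$\frac{\pi^2}{3}\Big(1-\frac1k\Big).$$

**Theorem 2 (Minimax regret).** *Let the proposal be uniform and put $\lambda=\min\{\Lambda,(\varepsilon T/V)^{1/3}\}$. Suppose $\lambda\ge4\log k$ and $K\ge512k\lambda$. Then*
$$\mathcal R^{\rm inf}\asymp\frac{T}{\Lambda^2}+T^{1/3}\Big(\frac V\varepsilon\Big)^{2/3}.$$
*If also $T\ge KV$, then*
$$c\big(\mathcal R^{\rm inf}+(KV)^{1/3}T^{2/3}\big)\le\mathcal R^{\rm ban}\le C\big(\mathcal R^{\rm inf}+(KV\log k)^{1/3}T^{2/3}\big).$$

The lower bound rests on a trade-off. To keep the one-round regret below $c/\lambda^2$, the curator must place a constant fraction of the relevant pairs more than $\lambda$ apart. An unexpected reversal of the ranking then costs order $\lambda/\varepsilon$. Balancing $T/\lambda^2$ against $V\lambda/\varepsilon$ gives the exponent $1/3$.

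### 4.2 Ablations

Gu et al. allow a general proposal. Changing it changes both costs.

**Theorem 3 (Other proposals).**

1. *If $k=K$, then $\mathcal R^{\rm inf}\le C\big(TKe^{-\Lambda}+(V/\varepsilon)\log(KT)\big)$.*
2. *Suppose $\lambda=\min\{\Lambda,\sqrt{\varepsilon T\log k/V}\}\ge4\log k$. The supremum of $\mathcal R^{\rm inf}$ over all finite banks and all proposals on their $k$-subsets is of order*
$$\frac{T\log k}{\Lambda}+\sqrt{\frac{TV\log k}{\varepsilon}}.$$

The lower bounds are proved in App. C and the sharp constant in App. D. App. E assembles the three theorems.

### 4.3 Interpretation and analysis

**The guarantee stated for Actor-Curator.** Gu et al. compare against a rule that picks the best candidate with probability $1-k\alpha$ and a uniform candidate otherwise. Their regret is therefore at least ours minus $k\alpha T$.

**Corollary 1.** *Fix $k\ge2$, a sufficiently large $K$, the uniform proposal, and $\alpha=K^{-2}$. There is a utility sequence of total variation at most 1 on which every softmax curator with floor $\alpha$ has regret $\Omega(T)$ in the sense of Gu et al. The implied constant depends on $K$ and $k$.*

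*Proof.* Apply Theorem 1(1) with $\lambda=2\log K$, and use a maximizing $u$ in every round. The regret per round is at least $c/\lambda^2-k/K^2$, which is positive for large $K$. ∎

Changing the first round makes the variation a positive constant and alters the regret by $O(1)$. The corollary covers every step size and restart schedule, so Theorem 2 of Gu et al. does not hold as stated. One gap in its proof is that their Lemma 6 telescopes divergences taken on different candidate sets.

**When the classical rate is attainable.** For fixed $k$, within the range of our Theorem 2, bandit regret $O((KV)^{1/3}T^{2/3})$ is attainable exactly when
$$\Lambda=\Omega\big((T/(KV))^{1/6}\big)\qquad\text{and}\qquad\varepsilon=\Omega\big(\sqrt{V/(KT)}\big).$$
In that range, the floor must be exponentially small in $(T/(KV))^{1/6}$.

**Where to put exploration.** The comparator of Gu et al. itself has conditional floor $\alpha$ and loses at most $k\alpha$ per round. The larger cost comes from imposing the floor on a softmax of per-problem scores. Mixing in exploration after the candidates are ranked avoids it.

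## 5 Related work

**Sleeping and non-stationary bandits.** Kleinberg et al. (2010) study regret against the best ranking of arms. For stochastic availability, Saha et al. (2020) renormalize exponential weights on the available set, and Schneider and Zimmert (2023) obtain $\tilde O(\sqrt{KT})$ regret. Nguyen and Mehta (2024) give per-action bounds. Floors are a standard device for tracking (Herbster and Warmuth, 1998). The term $(KV)^{1/3}T^{2/3}$ is due to Besbes et al. (2014), with semi-bandit extensions by Cheung et al. (2019), and we claim no novelty for it. To our knowledge, the floor and clipping terms of Theorems 1 and 2 are new.

**Realizing marginals by weights.** Representing marginals by proportional weights is classical for paired comparisons (Joe, 1988). Singh and Vishnoi (2014) and Straszak and Vishnoi (2019) bound the parameters of general maximum-entropy models. The closest argument to Lemma 1 is the level-set analysis of proportional allocation by Agrawal et al. (2018). Part 1 of that lemma is a standard entropy bound. Part 2 improves it quadratically for uniform candidates, with no dependence on $K$.

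**Borrowed techniques.** The log-barrier plan and the two-sided comparison of true and estimated regret follow Agarwal et al. (2014) and Simchi-Levi and Xu (2022). The path in Lemma 2 is a tropical line segment (Develin and Sturmfels, 2004). Lemma 6 adapts a transitivity argument from monotonicity testing (Ergün et al., 2000).

## 6 Limitations

We treat clipping as a hard constraint, while the PPO objective (Schulman et al., 2017) only encourages it. The results about the floor do not use this assumption. Our lower bounds for uniform candidates need $K/k$ to be large compared with the score range. The experiments of Gu et al. have $K/k<15$, and we do not dispute their empirical findings. Our curators are tabular and know $V$. The bandit result concerns one draw per round and leaves a factor $(\log k)^{1/3}$ in the statistical term.

## 7 Conclusion

A softmax curator facing random candidates has to store a ranking in the magnitudes of its scores. On large banks, this makes floors and hard clipping much more costly than in ordinary bandits, even with perfect utility information. In the regimes studied here we determine both costs up to constants, so further gains in order require relaxing the constraints or changing how problems are sampled.

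## A Compression and transitions

### A.1 A level that is rarely crossed

For fixed scores, let
$$\ell(z)=\Pr\Big(\theta_X\le z<\max_{i\in S}\theta_i\Big).$$
This is the probability of choosing at or below level $z$ although a candidate above it is available.

**Lemma 3.** *For the uniform proposal, every $\theta$ and every $\gamma\in(0,1]$, the set $\{z:\ell(z)>\gamma\}$ has Lebesgue measure at most $2\log k+C_0/\sqrt\gamma$, where $C_0$ is universal.*

*Proof.* Order the problems by decreasing score. Cut the list into consecutive groups $G_1,G_2,\dots$ of size $\lceil K/k\rceil\le2K/k$, the last possibly smaller. There are at most $k$ groups. Let $J$ be the smaller of their number and $\lceil\log(4/\gamma)\rceil$. Put $G=G_1\cup\dots\cup G_J$ and $b_l=\min_{i\in G_l}\theta_i$.

Let $I$ be the first member of $S$ in this order, so that $p_\theta(j\mid S)\le e^{-(\theta_I-\theta_j)}$. Split the event $\{\theta_X\le z<\theta_I\}$ into four parts.

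*(a) $I\notin G$.* This has probability at most $(1-|G|/K)^k\le\gamma/4$.

*(b) $I\in G$ and $X\notin G$.* The interval $[\theta_X,\theta_I]$ contains both $z$ and $b_J$, so the probability is at most $ke^{-|z-b_J|}$. This exceeds $\gamma/4$ on a set of measure at most $2\log(4k/\gamma)$.

*(c) $I$ and $X$ lie in different groups of $G$.* The interval contains $z$ and some $b_l$ with $l\le J$. Since $\mathbb E|S\cap G|\le2J$, the probability is at most $2J\max_{l\le J}e^{-|z-b_l|}$. This exceeds $\gamma/4$ on a set of measure at most $2J\log(8J/\gamma)$.

*(d) $I$ and $X$ lie in the same group $G_l$.* For a given $z$, at most one group has members on both sides of $z$. For distinct $i,j\in G_l$, the event $\{I=i,\ j\in S\}$ requires the other $k-2$ candidates to miss all earlier groups. Hence
$$\Pr(I=i,\ j\in S)\le\Big(\frac kK\Big)^2\Big(1-\frac{l-1}k\Big)^{k-2}\le\Big(\frac kK\Big)^2e^{3-l}.$$
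The probability of (d) is thus at most $e^{3-l}f_l(z)^2$, where
$$f_l(z)=\frac kK\sum_{i\in G_l}e^{-|z-\theta_i|},\qquad\int f_l\le4 .$$
By Markov's inequality, it exceeds $\gamma/4$ on a set of measure at most $\sum_l8e^{(3-l)/2}/\sqrt\gamma$.

Add the three measures and use $\log^2(4/\gamma)\le C/\sqrt\gamma$. ∎

### A.2 Proof of Lemma 1

Let $\theta=\mathsf C_\lambda(x)$. The gradient of its objective is $y-x$. Optimality gives $y_i\le x_i$ when $\theta_i>0$, and $y_i\ge x_i$ when $\theta_i<\lambda$. For every $z\in(0,\lambda)$, the set $A=\{i:\theta_i>z\}$ therefore satisfies
$$\mathrm{TV}(x,y)=x(A)-y(A)\le\Pr(S\cap A\ne\emptyset)-y(A)=\ell(z).\tag{1}$$

For any proposal,
$$\int\ell(z)\,dz=\mathbb E\big[\max_{i\in S}\theta_i-\theta_X\big]\le\mathbb E\big[-\log p_\theta(X\mid S)\big]\le\log k .$$
Averaging (1) over $z$ proves part 1.

For part 2, put $\gamma=(3C_0/\lambda)^2$. If $\gamma\le1$, the exceptional set in Lemma 3 has measure at most $\lambda/2+\lambda/3<\lambda$, so (1) gives $\mathrm{TV}(x,y)\le\gamma$. If $\gamma>1$, that bound is trivial.

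Finally, $y_i\ge x_i$ unless $\theta_i=\lambda$. In that case $i$ is chosen with probability at least $1/k$ whenever it is a candidate, so $y_i\ge1/K$. ∎

### A.3 Proof of Lemma 2

The endpoints are immediate. With $\tau_+=\max\{\tau,0\}$, every coordinate of $\theta^\tau$ lies in $[\tau_+,\tau_++\lambda]$. Each coordinate is also nondecreasing and 1-Lipschitz in $\tau$. This gives both oscillation bounds.

The numerator of $p_{\theta^\tau}(i\mid S)$ equals $e^{\theta_i}$ or $e^{\theta'_i+\tau}$, and its denominator is at least each of the two corresponding sums over $S$. Hence
$$p_{\theta^\tau}(i\mid S)\le p_\theta(i\mid S)+p_{\theta'}(i\mid S).$$
Multiply by $\max_{j\in S}u_j-u_i\ge0$, sum over $i\in S$, and take expectations. ∎

## B Regret analysis

We prove Proposition 1. Let $V_b$ be the sum of $\|u_t-u_{t-1}\|_\infty$ over the rounds $t\ge2$ of block $b$. Set $V_b=0$ for blocks that do not exist.

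### B.1 Informed feedback

Use blocks of length $n=\lceil2\lambda/\varepsilon\rceil$. Let $\theta^b\in[0,\lambda]^K$ minimize the regret for the first utility vector of block $b$. During that block, move from $\theta^{b-1}$ to $\theta^b$, with $\theta^0=\theta^1$. By Lemma 2 and the Lipschitz property, each round of the block costs at most $2\delta(\lambda)+4(V_{b-1}+V_b)$. Summing proves part 1. ∎

### B.2 Bandit feedback

If $2n>T$, the bound is trivial. Otherwise, extend the utilities constantly to complete the last block, which at most doubles $T$.

Let $\bar u^b$ be the average utility over the estimation rounds of block $b$, with $\bar u^0=\bar u^1$. Define
$$R_b(v)=\max_{v'\in\mathcal P}\langle\bar u^b,v'-v\rangle,\qquad \hat R_b(v)=\max_{v'\in\mathcal P}\langle\hat u^b,v'-v\rangle,\qquad d_b=\|\bar u^b-\bar u^{b-1}\|_\infty .$$
Then $|R_b-R_{b-1}|\le2d_b$ on $\mathcal P$, and $\sum_bd_b\le2V$.

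**Planning.** First-order optimality gives, for all $v\in\mathcal P$,
$$\mu\sum_i\frac{v_i}{x^b_i}\le K\mu+\langle\hat u^{b-1},x^b-v\rangle .$$
Lemma 1 gives $1/y_i^b\le1/x_i^b+K$. Therefore
$$\hat R_{b-1}(x^b)\le K\mu,\qquad\mu\sum_i\frac{v_i}{y^b_i}\le2K\mu+\hat R_{b-1}(v).\tag{2}$$

**Estimation.** Condition on the past, and put $e=\hat u^b-\bar u^b$ and $Z_i=ny^b_ie_i^2$. The variables $Y_t\mathbf 1\{X_t=i\}$ are independent over the estimation rounds, lie in $[0,1]$, and have variance at most $y_i^b$. Truncation only reduces $|e_i|$ and keeps it at most 1. Bernstein's inequality thus gives $\Pr(Z_i>z)\le2e^{-3z/8}$.

Every $v\in\mathcal P$ has $v_i\le k/K$. So with $z_0=\frac83\log k$,
$$Z^*:=\max_{v\in\mathcal P}\sum_iv_iZ_i\le z_0+\frac kK\sum_i(Z_i-z_0)_+,\qquad\mathbb EZ^*\le C\log k .$$
By the AM–GM inequality, $|e_i|\le\mu/(16y^b_i)+4Z_i/(n\mu)$. Together with (2), this gives
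$$\sum_iv_i|e_i|\le\tfrac1{16}\hat R_{b-1}(v)+\xi_b,\tag{3}$$
where $\xi_b=K\mu/8+4Z^*/(n\mu)$ has mean at most $C\sqrt{K\log k/n}$.

**Comparing true and estimated regret.** Let $D_b\ge0$ be the least number such that
$$\hat R_b\le2R_b+D_b\qquad\text{and}\qquad R_b\le2\hat R_b+D_b\qquad\text{on }\mathcal P.$$
Then $D_0\le1$. By (3),
$$\sum_iv_i|e_i|\le\tfrac18R_b(v)+\beta,\qquad\beta=\tfrac14d_b+\tfrac1{16}D_{b-1}+\xi_b .$$
Applying this to $v$ and a maximizer for $\hat u^b$ yields $\hat R_b(v)\le\frac98R_b(v)+2\beta$. Applying it to $v$ and a maximizer for $\bar u^b$ yields $\frac78R_b(v)\le\hat R_b(v)+2\beta$. Hence $D_b\le4\beta=\frac14D_{b-1}+d_b+4\xi_b$, and
$$\sum_b\mathbb ED_b\le C\Big(V+\frac Tn\sqrt{\frac{K\log k}n}\Big).\tag{4}$$

**Summation.** For $t$ in block $b$ or $b+1$, Lemma 1 and (2) give
$$r(\theta^b,u_t)\le2K\mu+D_{b-1}+C/\lambda^2+2(V_{b-1}+V_b+V_{b+1}).$$
By Lemma 2, a round of block $b$ costs at most $r(\theta^{b-1},u_t)+r(\theta^b,u_t)$. Summing over rounds and using (4) proves part 2. ∎

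## C Lower bounds

### C.1 Rigidity implies regret

Put $c_1=2^{-28}$. Call a proposal **$(\lambda,\gamma)$-rigid** if there are $u,u'\in[0,1]^K$ such that every $\theta$ with $r(\theta,u)<c_1\gamma$ has both of the following properties:

- $\operatorname{osc}\theta>\lambda$;
- $r(\theta',u')\ge c_1$ for every $\theta'$ with $\operatorname{osc}(\theta'-\theta)\le\lambda$.

The first property already gives $\delta(\lambda)\ge c_1\gamma$.

**Lemma 4.** *Let the proposal be $(\lambda,\gamma)$-rigid, with $\lambda\ge2$ and $\gamma\le1/2$. If $\lambda=\Lambda$ or $T\gamma=V\lambda/\varepsilon$, then $\mathcal R^{\rm inf}\ge cT\gamma$.*

*Proof.* If $\lambda=\Lambda$, use $u$ in every round. Otherwise put
$$B=\lfloor\lambda/(2\varepsilon)\rfloor,\qquad M=\lfloor1/\gamma\rfloor,\qquad N=\lfloor V\rfloor .$$
Since $NMB\le T/2$, there is room for $N$ epochs, each made of $M$ windows of $B$ rounds. In each epoch, independently choose a uniform window $W$ and use $u'/2$ there. Use $u/2$ in all other rounds. The variation is at most $N\le V$.

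Fix an epoch, and condition on all sources of randomness other than its $W$. Let $\theta^\circ_t$ be the scores the curator would use if this epoch contained only $u/2$. The actual scores equal $\theta^\circ_t$ before window $W$. For each window $w\le M/2$, there are two cases.

- Suppose $r(\theta_t^\circ,u)\ge c_1\gamma$ throughout window $w$. With probability at least $1/2$ we have $W>w$, and then window $w$ costs at least $Bc_1\gamma/2$.
- Otherwise, some round of window $w$ has $r(\theta^\circ_t,u)<c_1\gamma$. With probability $1/M\ge\gamma$ we have $W=w+1$. Every score vector in window $w+1$ then differs from this $\theta_t^\circ$ by oscillation at most $2B\varepsilon\le\lambda$. By rigidity, that window costs at least $Bc_1/2$.

The first case charges only windows with $u/2$ and the second only windows with $u'/2$, so nothing is counted twice. An epoch therefore costs at least $\lfloor M/2\rfloor Bc_1\gamma/4\ge cB$ in expectation. The total is at least $cNB$, which is of order $V\lambda/\varepsilon=T\gamma$. ∎

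### C.2 Uniform candidates

Write $g(h)=1/(1+e^h)$. Whenever distinct $i,j$ lie in $S$,
$$1-p_\theta(i\mid S)\ge g(\theta_i-\theta_j)\ge p_\theta(j\mid S).\tag{5}$$

**Lemma 5.** *If $\lambda\ge2$ and $K\ge512k\lambda$, the uniform proposal is $(\lambda,\lambda^{-2})$-rigid.*

*Proof.* Let $m=\lfloor K/(2k)\rfloor$, so that $m\ge K/(4k)\ge128\lambda$. For $i\le m$, put $u_i=i/m$ and $u'_i=(m+1-i)/m$. Set both vectors to zero elsewhere. For $j<i\le m$, a union bound over the other candidates gives
$$\Pr(S\cap[m]=\{i,j\})\ge\frac12\cdot\frac{k(k-1)}{K(K-1)}\ge\frac1{64m^2}.$$
On this event, missing the best candidate loses at least $(i-j)/m$ under either utility vector. Give the pair the weight $w_{ij}=(i-j)/m^3$. These weights sum to at least $1/8$, and (5) gives
$$r(\theta,u)\ge\frac1{64}\sum_{j<i}w_{ij}\,g(\theta_i-\theta_j),\qquad r(\theta',u')\ge\frac1{64}\sum_{j<i}w_{ij}\,g(\theta'_j-\theta'_i).\tag{6}$$

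Suppose $r(\theta,u)<c_1\lambda^{-2}$. Then $F=\sum w_{ij}\,g(\theta_i-\theta_j)$ is less than $2^{-22}\lambda^{-2}$. Pairs with $\theta_i\le\theta_j$ have total weight at most $2F\le1/32$.

We claim that pairs with $0<\theta_i-\theta_j\le\lambda$ have total weight below $1/32$. Otherwise there are at least $m^2/32$ of them, so some interval of length $\lambda$ contains $n\ge m/32$ of the scores $\theta_1,\dots,\theta_m$. Split it into $H=\lceil\lambda\rceil\le n/2$ bins of length at most 1, containing $n_1,\dots,n_H$ scores.

Within a bin we have $g(\theta_i-\theta_j)>1/4$, and the index differences in bin $h$ sum to at least $(n_h^3-n_h)/6$. By convexity,
$$F\ge\frac{n^3/H^2-n}{24m^3}\ge\frac{n^3}{32m^3H^2}\ge2^{-22}\lambda^{-2},$$
a contradiction.

Hence pairs with $\theta_i-\theta_j>\lambda$ have total weight at least $1/16$. In particular, $\operatorname{osc}\theta>\lambda$. If $\operatorname{osc}(\theta'-\theta)\le\lambda$, all these pairs still have $\theta'_i>\theta'_j$, and (6) gives $r(\theta',u')\ge2^{-11}$. ∎

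### C.3 A worst-case proposal

**Lemma 6.** *For every $k\ge2$ and $\lambda\ge4\log k$, some proposal on the $k$-subsets of a finite bank is $(\lambda,\gamma)$-rigid with $\gamma=(\log k)/\lambda$.*

*Proof.* Put $h=\lceil1/\gamma\rceil$ and $m=8h\le16/\gamma$. The bank has $m$ levels of $k-1$ problems each. Let $u=i/m$ on level $i$, and let $u'=1-u$.

For distinct levels, let $S(i,j)$ consist of one uniform problem from level $i$ and all of level $j$. With probability $1/2$, the proposal uses a uniform ordered pair $(i,j)$. Otherwise it uses a pair $i>j$ with probability proportional to $(i-j)^{-2}$. Each pair $i>j$ thus has probability at least $1/(4m(i-j)^2)$.

Let $\Theta_i$ be the logarithm of the sum of $e^{\theta_a}$ over the problems $a$ in level $i$. By Jensen's inequality, the single problem from level $i$ in $S(i,j)$ is chosen with probability at most
$$\frac{e^{\Theta_i}}{e^{\Theta_i}+(k-1)e^{\Theta_j}},\quad\text{which is at most }\frac23\text{ if }\Theta_i-\Theta_j\le\log k.\tag{7}$$

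Call a pair $i>j$ *bad* if $\Theta_i-\Theta_j\le\log k$. Let $a_i$ be the sum of $1/|i-j|$ over all bad pairs containing $i$. By (7),
$$r(\theta,u)\ge\frac1{24m^2}\sum_ia_i .$$
Suppose $r(\theta,u)<c_1\gamma$. Since $c_1\gamma\le1/(96m)$, we get $\sum_ia_i<m/4$. So at least $4h$ levels have $a_i\le1/2$. Call these levels *good*.

If $i>j$ is bad, every level strictly between them forms a bad pair with $i$ or with $j$. Hence $a_i+a_j\ge(i-j+1)/(i-j)>1$. No two good levels can therefore form a bad pair, so $\Theta$ rises by more than $\log k$ from each good level to the next.

Take $i$ among the highest $h$ good levels and $j$ among the lowest $h$. Then $i-j\ge m/4$ and $\Theta_i-\Theta_j>\lambda$. The levels have equal size, so $\operatorname{osc}\theta>\lambda$.

If $\operatorname{osc}(\theta'-\theta)\le\lambda$, the level scores of $\theta'$ still satisfy $\Theta'_i>\Theta'_j$. The $h^2$ ordered pairs $(j,i)$ have total probability at least $1/128$. Applying (7) to $S(j,i)$ gives $r(\theta',u')\ge\frac1{128}\cdot\frac13\cdot\frac14\ge c_1$. ∎

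### C.4 The statistical term

The next lemma adapts the argument of Besbes et al. (2014) to random candidates.

**Lemma 7.** *For the uniform proposal and $T\ge KV$, we have $\mathcal R^{\rm ban}\ge c(KV)^{1/3}T^{2/3}$.*

*Proof.* Put $L=\lceil K^{1/3}(T/V)^{2/3}\rceil\in[K,T]$ and $\Delta=\frac1{40}\sqrt{K/L}$. In each of $\lfloor T/L\rfloor$ epochs of length $L$, mark every problem independently with probability $1/k$. Observations are Bernoulli with mean $\frac12+\Delta$ for marked problems and $\frac12$ otherwise. Keep the last marks for any remaining rounds. The variation is at most $\Delta T/L\le V$.

Fix an epoch. Let $N_i$ count the draws of $i$, and let $A_i\ge N_i$ count its appearances as a candidate. Write $\mathbb E_i^1$ and $\mathbb E_i^0$ for expectation given that $i$ is marked or unmarked. The expected number of marked draws is
$$\frac Lk+\frac1k\Big(1-\frac1k\Big)\sum_i\big(\mathbb E^1_iN_i-\mathbb E^0_iN_i\big).$$

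Condition on the earlier epochs, the candidate sets and the other marks. One observation of $i$ contributes divergence at most $4\Delta^2$. The chain rule and Pinsker's inequality then bound the conditional difference by $A_i(2\Delta^2\,\mathbb E^0_i[N_i\mid\cdot\,])^{1/2}$.

We have $\mathbb EA_i^2\le2(Lk/K)^2$ and $\sum_i\mathbb E_i^0N_i\le2L$. By Cauchy–Schwarz, the sum of the differences is at most $2\sqrt2\,k\Delta L\sqrt{L/K}\le0.08kL$.

So at most $0.58L$ draws are marked in expectation. A marked candidate is present with probability at least $1-1/e>0.63$. Each epoch therefore costs at least $0.05\Delta L$, and summing proves the lemma. ∎

## D The sharp constant

We prove Theorem 1(2). Integration by parts and a standard integral give
$$\frac16\int_0^\infty h^3g''(h)\,dh=\int_0^\infty h\,g(h)\,dh=\frac{\pi^2}{12}.\tag{8}$$

### D.1 Reduction to a continuous bank

Identify problem $i$ with the cell $((i-1)/K,i/K]$. Let $r_\infty$ be the regret when the candidates are $k$ independent uniform points of $[0,1]$. These points lie in distinct cells except with probability at most $k^2/K$, and given this they form a uniform $k$-subset. So $|r-r_\infty|\le k^2/K$ for step functions $\theta$ and $u$.

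Replacing a continuous $\theta$ or $u$ by its step approximation changes $r_\infty$ by $o(1)$ as $K\to\infty$, uniformly in the other argument. It thus suffices to find one continuous $\theta$ that is good for all nondecreasing $u$, and one continuous $u$ that is hard for all measurable $\theta$. Fix $\zeta\in(0,1)$.

### D.2 Upper bound

Take $\theta=\lambda\varphi$, where $\varphi(x)=(1-\zeta)x^{k/2}+\zeta x$. For nondecreasing $u$, integrating over its level sets gives $r_\infty(\theta,u)\le\sup_a\Pr(X\le a<\max S)$. By (5),
$$\Pr(X\le a<\max S)\le k(k-1)\int_a^1\!\!\int_0^ax^{k-2}\,g\big(\lambda(\varphi(x)-\varphi(y))\big)\,dy\,dx .$$

Substitute $x=a+\sigma/\lambda$ and $y=a-\tau/\lambda$. The integrand is at most $e^{-\zeta(\sigma+\tau)}$. Along any sequence with $\lambda\to\infty$ and $a\to a_0$, dominated convergence and (8) bound the upper limit of $\lambda^2\Pr(X\le a<\max S)$ by
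$$k(k-1)\,a_0^{k-2}\,\frac{\pi^2}{12\,\varphi'(a_0)^2}\le\frac{\pi^2}3\Big(1-\frac1k\Big)(1-\zeta)^{-2}.$$
Compactness of $[0,1]$ makes this bound uniform in $a$. Now let $\zeta\to0$.

### D.3 Lower bound

Take $u(x)=x^{k/2}$, and regard $\theta$ as a function of the utility with values in $[0,\lambda]$. The two largest candidate utilities $a>b$ have joint density $4(1-\frac1k)(b/a)^{1-2/k}$, which is at least $4(1-\frac1k)\,b/a$.

Let $\psi(d)=\zeta d/(\zeta+d)$, an increasing function. For $b\ge\zeta$ we have $(a-b)b/a\ge\psi(a-b)$. By (5),
$$r_\infty(\theta,u)\ge4\Big(1-\frac1k\Big)\iint_{\zeta\le b<a\le1}\psi(a-b)\,g(|\theta(a)-\theta(b)|)\,da\,db.\tag{9}$$

We have $g''\ge0$ on $[0,\infty)$, and $g(|d|)=\int_0^\infty g''(h)(h-|d|)_+\,dh$. Put $E_{z,h}=\{a\in[\zeta,1]:\theta(a)\in[z,z+h]\}$. Then for $a,b\in[\zeta,1]$,
$$g(|\theta(a)-\theta(b)|)=\int_0^\infty g''(h)\int_{-h}^{\lambda}\mathbf 1\{a,b\in E_{z,h}\}\,dz\,dh .$$

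For a set $E$ of measure $\nu$, the map $a\mapsto|E\cap[0,a]|$ does not increase distances and carries Lebesgue measure on $E$ to Lebesgue measure on $[0,\nu]$. Hence
$$\iint_{a,b\in E,\ b<a}\psi(a-b)\,da\,db\ge\omega(\nu):=\frac{\nu^3}6\cdot\frac\zeta{\zeta+\nu}.$$
The function $\omega$ is convex on $[0,\infty)$, and $\int|E_{z,h}|\,dz=(1-\zeta)h$. By Jensen's inequality, the double integral in (9) is at least
$$\int_0^\infty g''(h)\,(\lambda+h)\,\omega\Big(\frac{(1-\zeta)h}{\lambda+h}\Big)\,dh .$$

This expression does not depend on $\theta$. By Fatou's lemma and (8), its product with $\lambda^2$ has lower limit at least $(1-\zeta)^3\pi^2/12$. Substitute this into (9) and let $\zeta\to0$. ∎

## E Proofs of Theorems 1–3

**Theorem 1.** Part 1 follows from Lemma 1(2) and Lemma 5. Part 2 was proved in App. D.

**Theorem 2.** The choice of $\lambda$ gives
$$\frac T{\lambda^2}=\max\Big\{\frac T{\Lambda^2},\ T^{1/3}\Big(\frac V\varepsilon\Big)^{2/3}\Big\}\ge\frac{V\lambda}\varepsilon .$$
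Lemmas 4 and 5 give $\mathcal R^{\rm inf}\ge cT/\lambda^2$. Proposition 1(1) and Lemma 1(2) give the matching upper bound.

The bandit lower bound follows from Lemma 7 and $\mathcal R^{\rm ban}\ge\mathcal R^{\rm inf}$. For the bandit upper bound, apply Proposition 1(2) with
$$n=\Big\lceil\max\big\{2\lambda/\varepsilon,\ (K\log k)^{1/3}(T/V)^{2/3}\big\}\Big\rceil .$$

**Theorem 3.** When $k=K$, giving score $\lambda$ to a best problem and zero to the others shows that $\delta(\lambda)\le Ke^{-\lambda}$. Part 1 follows from Proposition 1(1) with $\lambda=\min\{\Lambda,\log(KT)\}$.

In part 2, the stated rate is of order $T(\log k)/\lambda$, which is at least $V\lambda/\varepsilon$. Proposition 1(1) and Lemma 1(1) give the upper bound. Lemmas 4 and 6 give the lower bound. ∎
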